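# Minimax Regret Under Sequential Price Competition With Non-Smooth $s$-Concave Demand Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ sellers who post prices for $T$ periods, see one another's prices, and see only their own sales. Each mean demand is an unknown monotone $s$-concave function of an unknown linear index of all prices. Bracale, Banerjee, Shi and Sun obtained regret $\widetilde O(N^{3/2}T^{5/7})$ for twice differentiable links, strongly concave revenues and contractive best responses. We drop the first two conditions and allow Lipschitz links with kinks and flat pieces. Our policy has regret $\widetilde O(N^{2/5}T^{3/5})$, and we prove that the exponent $3/5$ is optimal. Contraction alone therefore does not give $\sqrt T$ regret. If the index vectors are linearly independent and the equilibrium is interior, the same policy attains $\widetilde O(\sqrt T)$ despite the kinks. More generally, for interior equilibria, links of Hölder order $\alpha\in[1,2]$ and index vectors with condition number $K$, the minimax regret is $\min\{K\sqrt T,\;T^{(4-\alpha)/(6-\alpha)}\}$ up to logarithms and factors of $N$. We also obtain matching rates of convergence to the Nash equilibrium.

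## 1 Introduction

A firm learns its demand by changing its price, and under competition each change also shifts the demand of its rivals. If demand is smooth, a rival who ignores a move of size $\delta$ forgoes revenue of order $\delta^2$. At a kink, the loss has order $\delta$. Shape constraints do not rule out kinks, because the minimum of two $s$-concave functions is $s$-concave. A cap on mean sales is the simplest example.

We work in the model of Bracale et al. (2025a), where seller $i$ has mean demand $\psi_i(\langle\boldsymbol\theta_i,\mathbf p\rangle)$ and knows neither $\psi_i$ nor $\boldsymbol\theta_i$. Their main result, Theorem 5.4, gives each seller dynamic regret $\widetilde O(N^{3/2}T^{5/7})$ and brings prices within $\widetilde O(N^{3/4}T^{-1/7})$ of the Nash equilibrium (NE). Besides monotonicity, $s$-concavity and contraction, it needs $\mathrm C^2$ links with slopes bounded away from zero, strongly concave revenues, and a known $s$. We remove these requirements, improve both rates, and prove matching lower bounds.

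**The Role of Smoothness in This Work.** The rates have an informal explanation. To locate its optimal price within $\delta$, a seller with smooth demand spends about $\delta^{-4}$ periods at distance $\delta$ from it. A rival whose link has Hölder order $\alpha$ has two options during these periods.

- It can *hold its price* and lose $\delta^\alpha$ per period. Balancing $\delta^{\alpha-4}$ against the final loss $T\delta^2$ gives $T^{(4-\alpha)/(6-\alpha)}$.
- It can *hold its index* $\langle\boldsymbol\theta_i,\mathbf p\rangle$. With linearly independent index vectors, all sellers can control their indices at once through price moves of size $K\delta$. This costs $K^2\delta^2$ per period and gives $K\sqrt T$.

We show that one policy achieves the better of the two rates, and that no policy does better.

## 2 Related Literature and Contributions

**Price Competition with Demand Learning.** Regret of order $\sqrt T$, up to logarithms, is known for linear demand (Li et al., 2024) and for known smooth links (Bracale et al., 2025b). Yang et al. (2024) treat unknown twice differentiable demand by letting sellers experiment in turn, a schedule that we borrow. Light and Wang (2026) obtain squared price error $\widetilde O(T^{-1/2})$ for twice differentiable demand under a stability condition. Ba et al. (2025) obtain this rate in smooth strongly monotone games. We therefore claim no novelty for the exponent $1/2$ at $\alpha=2$. Our contribution is the range $1\le\alpha<2$, which these results do not cover.

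**Non-Smooth Objectives with One Decision Maker.** A single learner achieves $\widetilde O(\sqrt T)$ regret on Lipschitz concave rewards (Agarwal et al., 2011), so the slower rates found here are caused by competition. Den Boer and Keskin (2020) study a monopolist with discontinuous, piecewise parametric demand. Our one-dimensional search is successive elimination (Even-Dar et al., 2006) on a multi-scale grid, in the spirit of Agarwal et al. (2011) and Bubeck and Eldan (2016).

**$s$-Concavity and Virtual Valuations.** The link between $s$-concavity, virtual valuations and contraction comes from Bracale et al. (2025a). Quadratic growth of revenue under a shape constraint has a counterpart for strongly regular distributions in Huang et al. (2018).

**Other Tools.** We estimate the index by weighted average derivatives, an idea of Powell et al. (1989). Our price update projects onto a moving interval, as in the catching-up scheme of Moreau (1977). The lower bound uses the two-point method, as Broder and Rusmevichientong (2012) do for a monopolist.

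### 2.1 Summary of Key Contributions

**Faster rates under weaker assumptions.** Theorem 5.3 gives the following bounds, up to logarithms.

| Setting | Regret | $\mathbb E\lVert\mathbf p^{(T)}-\mathbf p^*\rVert_2^2$ |
|---|---|---|
| Bracale et al. (2025a), $\mathrm C^2$ links | $N^{3/2}T^{5/7}$ | $N^{3/2}T^{-2/7}$ |
| This paper, $\mathrm C^2$ links | $N^{1/2}T^{1/2}$ | $N^{3/2}T^{-1/2}$ |
| This paper, Lipschitz links | $N^{2/5}T^{3/5}$ | $N^{7/5}T^{-2/5}$ |
| This paper, Lipschitz links, interior NE | $NK\,T^{1/2}$ | $N^2K\,T^{-1/2}$ |

**Matching lower bounds.** Theorem 5.5 shows that the joint dependence on $T$, $\alpha$ and $K$ is optimal, even for sellers who pool their data. It also shows that the last row fails without interiority.

**Contraction of approximate best responses.** The contraction condition extends from best responses to the sets of nearly optimal prices (Lemma 3.4). This lets the sellers settle on an approximate equilibrium without any smoothness.

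**General Notation.** We write $\|\cdot\|$ for the sup norm and its induced matrix norm, $\mathbb I$ for the identity matrix, and $\Pi$ for projection. The symbols $\lesssim$, $O(\cdot)$, $c$, $C$ and the phrase "$T$ large" involve only the constants in our assumptions, the noise level, and $\min_i\bar p_i$, $\max_i\bar p_i$. They never depend on $N$, $K$ or $T$.

## 3 Problem Formulation

In period $t\le T$, each seller $i\in\{1,\dots,N\}$ posts $p_i^{(t)}\in\mathcal P_i=[\underline p_i,\bar p_i]$, where $0\le\underline p_i<\bar p_i$. The vector $\mathbf p^{(t)}\in\mathcal P=\prod_i\mathcal P_i$ becomes public, and seller $i$ alone sees
$$y_i^{(t)}=\psi_i(\langle\boldsymbol\theta_i,\mathbf p^{(t)}\rangle)+\varepsilon_i^{(t)},\qquad \langle\boldsymbol\theta_i,\mathbf p\rangle=-\beta_ip_i+\langle\boldsymbol\gamma_i,\mathbf p_{-i}\rangle .$$
The noise vectors are i.i.d. over time. Their coordinates are centered and $\sigma$-sub-Gaussian, and may be correlated. The links are defined on $\mathcal U=[-p_{\max},p_{\max}]$, where $p_{\max}^2=\sum_i\bar p_i^2$.

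**Individual Regret.** Let $\operatorname{rev}_i(x\mid\mathbf p_{-i})=x\,\psi_i(-\beta_ix+\langle\boldsymbol\gamma_i,\mathbf p_{-i}\rangle)$. The benchmark is the best response in every period:
$$\operatorname{Reg}_i(T)=\mathbb E\sum_{t=1}^T\Big[\max_{x\in\mathcal P_i}\operatorname{rev}_i(x\mid\mathbf p_{-i}^{(t)})-\operatorname{rev}_i(p_i^{(t)}\mid\mathbf p_{-i}^{(t)})\Big].$$

**Nash Equilibrium.** Let $\boldsymbol\Gamma(\mathbf p)$ be the vector of best responses to $\mathbf p$. An NE is a fixed point $\mathbf p^*$ of $\boldsymbol\Gamma$.

### 3.1 Main Assumptions

**Assumption 3.1.** For each $i$, $\|\boldsymbol\theta_i\|_2=1$ and $\beta_i\ge\underline\beta>0$. The link $\psi_i:\mathcal U\to[\underline B,\bar B]\subset(0,\infty)$ is non-decreasing, $B'$-Lipschitz and $s$-concave for some $s>-1$. Of these constants, the sellers know only $\underline B$ and $\bar B$.

The $s$-concave classes are nested, so we take $s\in(-1,0)$. Then $s$-concavity means that $\psi_i^s$ is convex.

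For $\alpha\in(1,2]$, we call the market *$\alpha$-smooth* if $|\psi_i'(u)-\psi_i'(u')|\le B''|u-u'|^{\alpha-1}$ for all $i,u,u'$. Every market satisfying Assumption 3.1 counts as $1$-smooth.

We next state contraction without differentiability. Call $\pi>0$ a *markup* at an interior point $u\in\mathcal U$ if $\psi_i(u)/\pi$ lies between the two one-sided derivatives of $\psi_i$ at $u$. Then $u+\pi$ is a virtual valuation.

**Assumption 3.2.** There are $L<1$ and $L_i\ge 0$ with $L_i\|\boldsymbol\gamma_i\|_1/\beta_i\le L$ such that, for all markups $\pi$ at $u$ and $\pi'$ at $u'$ of seller $i$,
$$|\pi-\pi'|\le L_i\,|(u+\pi)-(u'+\pi')| .$$

For the links of Bracale et al. (2025a), the smallest such $L_i$ is their $\|g_i'\|_\infty$, and this is exactly their Assumption 3.6. Their hypotheses thus imply ours, with $\alpha=2$.

Comparison with the price $\bar p_i$ shows that every best response is at least $\bar p_i\underline B/\bar B$. Our policy therefore raises $\underline p_i$ to $\bar p_i\underline B/(2\bar B)$ if it is smaller. This changes no best response, and an NE at distance $\varrho$ from the boundary stays at distance at least $\min\{\varrho,c\}$. From now on all prices are at least a constant $p_0>0$.

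Let $A$ be the matrix with zero diagonal, entries $a_{il}=\gamma_{il}/\beta_i$ and rows $\mathbf a_i$. Define the *condition number*
$$K=\max\{1,\|(\mathbb I-A)^{-1}\|\}\in[1,\infty].$$
It is finite exactly when $\boldsymbol\theta_1,\dots,\boldsymbol\theta_N$ are linearly independent.

Put $v_i(\mathbf p)=\langle\mathbf a_i,\mathbf p\rangle$ and $D_i(z)=\psi_i(-\beta_iz)$, so that mean demand is $D_i(p_i-v_i(\mathbf p))$. For $x\in\mathcal P_i$ and $v\in v_i(\mathcal P)$, define the log-revenue and the *gap* by
$$F_i(x,v)=\log x+\log D_i(x-v),\qquad \Delta_i(x,v)=\max_{q\in\mathcal P_i}F_i(q,v)-F_i(x,v).$$
Revenues lie between positive constants. Hence the one-period regret at $\mathbf p$ is within constant factors of $\Delta_i(p_i,v_i(\mathbf p))$.

The next two lemmas hold under Assumptions 3.1 and 3.2 and are proved in Appendices A and B. The first replaces strong concavity.

**Lemma 3.3.**

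1. $F_i(\cdot,v)$ increases up to a unique maximizer $G_i(v)$ and then decreases. Moreover, $\Delta_i(x,v)\ge c\,(x-G_i(v))^2$.
2. If $\Delta_i(\cdot,v)\le\tau$ on an interval $I$, then $|\partial_xF_i(x,v)|\lesssim\tau/\operatorname{dist}(x,\partial I)$ for almost every $x\in I$.
3. $G_i$ is $L_i$-Lipschitz. Hence $\boldsymbol\Gamma$ is an $L$-contraction in $\|\cdot\|$, and there is a unique NE.

The second compares three ways of reacting to a move by the rivals.

**Lemma 3.4.** Let the market be $\alpha$-smooth, $x\in\mathcal P_i$ and $v,v'\in v_i(\mathcal P)$. Put $d=|x-G_i(v)|$, $\nu=L_i|v-v'|$ and $\bar h=B'/\underline B$.

1. *(Holding the price.)* $\Delta_i(x,v')\le\Delta_i(x,v)+C\nu(d+\nu)^{\alpha-1}$.
2. *(Holding the index.)* Let $x'\in\mathcal P_i$ and $e=(x'-v')-(x-v)$. If $G_i(v')-(v'-v)\in\mathcal P_i$, then $\Delta_i(x',v')\lesssim\Delta_i(x,v)+|e|+|v-v'|^2$.
3. *(Holding the gap.)* If $d\le1/\bar h$, there is $x'\in\mathcal P_i$ with $|x'-x|\le(1+d/p_0)\nu$ and $\Delta_i(x',v')\le\Delta_i(x,v)$.

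## 4 Proposed Algorithm

The sellers maintain a public *base price* $\mathbf b\in\mathcal P$. Each finds an interval of nearly optimal responses to $\mathbf b$ and moves to the closest point of that interval. For $T\ge3$, set
$$\Lambda=\lceil\log T\rceil,\quad S=\Lambda^2,\quad\zeta=\Lambda^{-3},\quad\epsilon_j=2^{-j},\quad n_j=\Lambda^74^j,\quad\tau_{j,k}=(1+k/S)\,\epsilon_j,$$
$$m_0=\lceil\tfrac14\log_2T\rceil,\qquad\epsilon^\circ=(N\Lambda^{14}/T)^{2/(6-\alpha)}.$$

**(1) Grids.** The grid of an interval $I$ lists its two endpoints and the points of $I$ at distance $\frac12(1-\zeta)^r|I|$ from an endpoint, for $r=0,\dots,\Lambda^4$. It has $2\Lambda^4+3$ entries.

**(2) Probes.** Given test prices $\mathbf x=(x_i)_i$, a probe at level $j$ estimates $F_i(x_i,v_i(\mathbf b))$ for every $i$. There are two kinds.

- In a *solo probe*, each seller $i$ in turn posts $x_i$ for $n_j$ periods while the others post their base prices.
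- In a *joint probe*, the sellers post $\mathbf x$ for one period. They then post $\Pi_{\mathcal P}[\mathbf b+(\mathbb I-\widehat A)^{-1}(\mathbf x-\mathbf b)]$ for $n_j$ periods, with $\widehat A$ from step (3).

Seller $i$ averages its demand over its $n_j$ periods and clips the result to $[\underline B,\bar B]$, obtaining $\bar y_i$. It sets $\widehat F_i(x_i)=\log x_i+\log\bar y_i$.

**(3) Calibration.** This step is skipped unless $\mathbf b$ is at distance at least $2/\Lambda$ from $\partial\mathcal P$. Start from $n=\lceil\Lambda^7N\sqrt T\rceil$, and repeat the following while $n\le T\epsilon^\circ$.

For $n$ periods, post $\mathbf b+\boldsymbol\xi^{(t)}/\Lambda$, where all $\xi_i^{(t)}$ are independent and uniform on $[-1,1]$. For $l\ne i$, seller $i$ computes
$$U_{il}=\frac1n\sum_ty_i^{(t)}\xi_l^{(t)}\big(1-(\xi_i^{(t)})^2\big),\quad W_{il}=\frac1n\sum_ty_i^{(t)}\xi_i^{(t)}\big(1-(\xi_l^{(t)})^2\big),\quad\widehat a_{il}=-\frac{U_{il}}{W_{il}},$$
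with $\widehat a_{il}=0$ if $l=i$ or $W_{il}=0$. Over the next $N$ periods it posts these numbers through a fixed one-to-one map from $\mathbb R$ into $\mathcal P_i$. All sellers then know $\widehat A$ and $\widehat K=\max\{1,\|(\mathbb I-\widehat A)^{-1}\|\}$. The calibration *succeeds* and stops if
$$n\ge\Lambda^7N\widehat K\sqrt T. \tag{1}$$
Otherwise $n$ is doubled.

> **Algorithm 1 (Elimination and Lazy Best Response).**
>
> **Input:** $T,N,\alpha,\mathcal P,\underline B,\bar B$. Set $\bar\epsilon=\epsilon^\circ$ and $\mathbf b=(\bar p_i)_i$.
>
> **For** epochs $m=1,2,\dots$, as long as $\epsilon_m\ge\bar\epsilon$:
>
> - **For** sweeps $k=1,\dots,S$:
>   1. Each seller resets $I_i=\mathcal P_i$.
>   2. **For** levels $j=1,\dots,m$: the sellers go through their grids in step, with one probe per entry. The probes are joint if calibration has succeeded and $j>m_0$, and solo otherwise. Seller $i$ then replaces $I_i$ by the convex hull of the grid points $x$ with $\widehat F_i(x)\ge\max\widehat F_i-\tau_{j,k-1/2}$.
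>   3. Each seller replaces $b_i$ by $\Pi_{I_i}(b_i)$ and posts it for one period.
> - If $m=m_0$, run the calibration. If it succeeds with sample size $n$, set $\bar\epsilon=n/T$.
>
> Post $\mathbf b$ in all remaining periods.

**Remark 4.1 (Why the update is lazy).** Iterating arbitrary $\epsilon$-best responses can leave prices oscillating at scale $\sqrt\epsilon$, which costs $\sqrt\epsilon$ at a kink. Projection, with a tolerance that grows slowly in $k$, makes the moves shrink geometrically.

**Remark 4.2 (What the sellers share).** All sellers follow a common schedule, as in Bracale et al. (2025a). Calibration discloses $\widehat A$ through posted prices, but no sales records are exchanged. Without calibration, the bound $R_1$ below still holds and no seller needs to observe any rival's price. The input $\alpha=1$ is always valid.

## 5 Regret Analysis

### 5.1 Estimation of the intervals and the index

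Let $\mathcal E$ be the event that every average the algorithm computes, over $n$ periods say, is within $C\sqrt{\Lambda/n}$ of its conditional mean given the history before those periods. The next two results are proved in Appendix C.

**Proposition 5.1.** Consider level $j$ of sweep $k$, with $T$ large, $\epsilon_j\ge T^{-1/2}$ and $v=v_i(\mathbf b)$. Suppose that:

- the incoming interval contains $\{\Delta_i(\cdot,v)\le\tau_{j,k-1}\}$;
- $\Delta_i(\cdot,v)\lesssim\epsilon_j$ on that interval;
- $|\widehat F_i-F_i(\cdot,v)|\lesssim\zeta\epsilon_j$ on its grid.

Then the outgoing interval satisfies
$$\{\Delta_i(\cdot,v)\le\tau_{j,k-1}\}\subseteq I_i\subseteq\{\Delta_i(\cdot,v)\le\tau_{j,k}\}. \tag{2}$$

**Proposition 5.2.** Let $T$ be large and $N\le T^{1/6}$. Suppose calibration runs at a base price with $\|\mathbf b-\mathbf p^*\|\lesssim T^{-1/8}$. On $\mathcal E$, every sample size $n$ it uses gives $\|\widehat A-A\|\lesssim N\Lambda^{3/2}/\sqrt n$.

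### 5.2 Convergence to Nash Equilibrium and Individual Regret Bounds

Define
$$R_1=(N\Lambda^{14})^{\frac2{6-\alpha}}\,T^{\frac{4-\alpha}{6-\alpha}},\qquad R_2=\Lambda^7NK\sqrt T .$$

**Theorem 5.3.** Let Assumptions 3.1 and 3.2 hold in an $\alpha$-smooth market, with $\alpha\in[1,2]$. If all sellers run Algorithm 1, then with $R=R_1$:

1. **Individual regret:** $\operatorname{Reg}_i(T)\lesssim R$ for every $i$.
2. **Convergence to NE:** $\mathbb E\|\mathbf p^{(T)}-\mathbf p^*\|^2\lesssim R/T$.

If $\mathbf p^*$ is at distance at least $\varrho>0$ from $\partial\mathcal P$, both bounds hold with $R=\min\{R_1,R_2\}$, and the constants may also depend on $\varrho$. The algorithm knows neither $K$ nor $\varrho$.

The proof is in Appendix D.

**Corollary 5.4.** Let Assumption 3.1 hold with log-concave links. Suppose $\|\boldsymbol\gamma_i\|_1\le L\beta_i$ for some $L<1$ and all $i$, and that the NE is interior. Then $\operatorname{Reg}_i(T)=\widetilde O(N\sqrt T)$, whatever kinks the links have.

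*Proof.* Markups of a log-concave link are non-decreasing in $u$, so Assumption 3.2 holds with $L_i=1$. Also $\|A\|\le L$, so $K\le1/(1-L)$. ∎

### 5.3 Matching Lower Bounds

**Theorem 5.5.** Let $\alpha\in[1,2]$, $K\in[3,\infty]$ and $r_T=\min\{K/\sqrt T,\;T^{-2/(6-\alpha)}\}$. There is a family of $\alpha$-smooth duopolies with log-concave links, standard Gaussian noise, condition number $K$ and $\varrho=1/4$. The family satisfies Assumptions 3.1 and 3.2 with absolute constants. For every policy, even one that sees all demands:

1. Some market in the family has $\max_i\operatorname{Reg}_i(T)\ge c\,Tr_T$.
2. If $\max_i\operatorname{Reg}_i(T)\le MTr_T$ throughout the family, with $M\ge1$, then some market has $\mathbb E\|\mathbf p^{(T)}-\mathbf p^*\|^2\ge c\,r_T/M$.

Both statements also hold with $r_T=T^{-2/(6-\alpha)}$ for a family of three-seller markets whose condition number is an absolute constant and whose NE lies on $\partial\mathcal P$.

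The proof is in Appendix E. Up to logarithms and factors of $N$, Algorithm 1 therefore has minimax regret, and its convergence rate is the best among policies with minimax regret.

## 6 Future research directions

We have not determined the optimal dependence on $N$. The logarithmic factors and the threshold for "$T$ large" are not optimized, so the policy establishes rates and is not tuned for practice. It also remains open whether the bound $R_1$ can be attained without knowing $\alpha$, or without a common schedule.

# Appendix

## A Proof of Lemma 3.3

In Appendices A and B we drop the subscript $i$, except on $L_i$.

Let $Q=1/D$. The function $Q^{-s}=D^s$ is convex and non-decreasing, and $-1/s>1$. Hence $Q$ is convex and non-decreasing. Write $Q'$ for its right derivative. Convexity of $Q^{-s}$ says that $Q'/Q^{1+s}$ is non-decreasing.

Call $h$ a *hazard* at an interior point $z$ if $hQ(z)$ is a subgradient of $Q$ at $z$. The hazards at $z$ fill the interval between the one-sided derivatives $h_-(z)\le h_+(z)$ of $-\log D$, and they lie in $[0,\bar h]$. A positive $h$ is a hazard at $z$ exactly when $\beta/h$ is a markup at $-\beta z$.

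**Proof of (1).** Fix $v$. For $x$ in the interior of $\mathcal P_i$, put $z=x-v$ and $J(x)=xQ'(z)-Q(z)$. Then $\partial_xF=-J/(xQ)$ almost everywhere, and $xQ$ lies between positive constants. For $x<x'$ and $z'=x'-v$,
$$J(x')-J(x)\ge x\big(Q'(z')-Q'(z)\big)\ge xQ'(z)\Big[\Big(\frac{Q(z')}{Q(z)}\Big)^{1+s}-1\Big]\ge c\,Q'(z)^2(x'-x). \tag{3}$$
The first step uses $Q(z')-Q(z)\le(x'-x)Q'(z')$. The second uses the monotonicity of $Q'/Q^{1+s}$. The third uses $Q(z')\ge Q(z)+(x'-x)Q'(z)$, the boundedness of $Q(z')/Q(z)$, and $1+s>0$.

Thus $J$ is non-decreasing. If $q$ maximizes $F(\cdot,v)$, then $J\le0$ to the left of $q$ and $J\ge0$ to its right. Let $x_0=(x+q)/2$.

- Let $x>q$. Then $J(x_0)\ge0$ gives $Q'(x_0-v)\ge c$, and (3) on $[x_0,x]$ gives $J(x)\ge c(x-q)$.
- Let $x<q$. Either $J(x)\le-Q(z)/2$, or $Q'(z)\ge c$ and (3) applies on $[x,x_0]$. In both cases $J(x)\le-c(q-x)$.

Integration proves the claim.

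**Proof of (2).** If $J(x)\ge0$, monotonicity of $J$ gives
$$\tau\ge F(x,v)-F(\max I,v)\ge cJ(x)(\max I-x).$$
If $J(x)<0$, use $\min I$ in the same way.

**Proof of (3).** If $q=G(v)$ is interior, optimality makes $1/q$ a hazard at $q-v$. So $\beta q$ is a markup with virtual valuation $\beta v$. Assumption 3.2 then gives $|G(v)-G(v')|\le L_i|v-v'|$ whenever both values are interior.

The map $G$ is continuous because the maximizer is unique. If $G(v)\ne G(v')$, then between $v$ and $v'$ it takes interior values arbitrarily close to both. The inequality therefore extends to all $v,v'$. Finally, $L_i|v_i(\mathbf p)-v_i(\mathbf p')|\le L\|\mathbf p-\mathbf p'\|$, and Banach's fixed point theorem applies. ∎

## B Proof of Lemma 3.4

We first show that hazards $h$ at $z$ and $h'$ at $z'>z$ satisfy
$$H:=h'-h+hh'(z'-z)\ge0,\qquad|h'-h|\le L_iH. \tag{4}$$
The subgradients $g=hQ(z)$ and $g'=h'Q(z')$ satisfy $0\le g\le g'$ and $Q(z')\le Q(z)+g'(z'-z)$. Hence
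$$Q(z)Q(z')H=g'Q(z)-gQ(z')+gg'(z'-z)\ge(g'-g)Q(z)\ge0.$$
For the second inequality there are three cases.

- If $h,h'>0$, it is Assumption 3.2 multiplied by $hh'/\beta$.
- If $h'=0$, then $h=0$ and it is trivial.
- If $h=0<h'$, the subgradients of $Q$ on $[z,z']$ cover $[0,g']$. Apply Assumption 3.2 to $h'$ and a positive hazard tending to zero. This gives $L_i\ge1$, which is the claim.

**Proof of (1).** By (4) and $\alpha$-smoothness, $|h_+(z)-h_+(z')|\lesssim L_i|z-z'|^{\alpha-1}$ for $0<|z-z'|\le\bar p_i$. For $\alpha=1$ this needs only that hazards are bounded. Let $q'=G(v')$, so that $|q'-x|\le d+\nu$. Then
$$\Delta(x,v')=F(q',v)-F(x,v)+\int_v^{v'}\big[h_+(q'-u)-h_+(x-u)\big]du\le\Delta(x,v)+C\nu(d+\nu)^{\alpha-1}.$$

**Proof of (2).** Let $w=v'-v$ and $q'=G(v')$. We have
$$F(q',v')=F(q'-w,v)+\log\frac{q'}{q'-w},\qquad F(x',v')\ge F(x,v)+\log\frac{x'}x-\bar h|e|.$$
Also $q'x-(q'-w)x'=w(x'-q')-q'e$. Subtracting and using $\log y\le y-1$ gives
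$$\Delta(x',v')\le\Delta(x,v)+C|e|+C|w|\,|x'-q'|.$$
By Lemma 3.3(1), the last term is at most $Cw^2+\frac12\Delta(x',v')$.

**Proof of (3).** Assume $w=v'-v\ne0$. Let $\ell=(1+d/p_0)L_i$ and $\varsigma=\operatorname{sgn}(G(v)-x)$. For $r\in[0,1]$ put
$$v_r=v+rw,\qquad q_r=G(v_r),\qquad x_r=x+\varsigma r\ell|w| .$$
If $x_r=q_r$ for some $r$, take $x'=q_1$. Its gap is zero, and $|x'-x|\le r\ell|w|+(1-r)L_i|w|\le\ell|w|$.

Otherwise $x_r$ always lies between $x$ and $q_r$, hence in $\mathcal P_i$. Since $\ell\ge L_i$, we also have $d_r:=|x_r-q_r|\le d$. We show that the Lipschitz function $r\mapsto\Delta(x_r,v_r)$ is non-increasing, so that $x'=x_1$ works.

Let $F^*(v)=\max_qF(q,v)$. For almost every $r$, $F^*$ has a derivative $\eta$ at $v_r$. We use two lower bounds on $F^*(v_r+u)$, both tight at $u=0$.

- The bound $F(q_r,v_r+u)$ shows that $\eta$ is a hazard at $q_r-v_r$.
- The bound $F(q_r+u,v_r+u)$ is valid when $q_r+u$ lies between $x_r$ and $q_r$. It shows that $\eta\le1/q_r$ if $\varsigma=1$, and $\eta\ge1/q_r$ if $\varsigma=-1$.

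The map $r\mapsto x_r-v_r$ is affine. So it is either constant or meets the kinks of $D$ for only countably many $r$. Hence for almost every $r$ there is a hazard $h$ at $x_r-v_r$ with
$$\frac d{dr}\Delta(x_r,v_r)=(\eta-h)w-\ell|w|\,\varsigma\,(1/x_r-h). \tag{5}$$

Apply (4) to $h$ and $\eta$. If $\varsigma=1$, then
$$H=\eta(1+hd_r)-h\le(1-hx_r)/q_r.$$
If $\varsigma=-1$, then $hd_r\le1$ gives
$$H=h-\eta(1-hd_r)\le(hx_r-1)/q_r.$$
In both cases $0\le H\le(x_r/q_r)\,\varsigma\,(1/x_r-h)$. Since $x_r/q_r\le1+d/p_0$, we get $|\eta-h|\le\ell\,\varsigma\,(1/x_r-h)$. So (5) is non-positive. ∎

## C Proofs of Propositions 5.1 and 5.2

### C.1 Proof of Proposition 5.1

The grid cuts the incoming interval into cells. The two end cells have length $O(1/T)$, because $(1-\zeta)^{\Lambda^4}\le1/T$. On them the Lipschitz function $F_i(\cdot,v)$ varies by $O(1/T)=O(\zeta\epsilon_j)$.

Every other cell has length at most $2\zeta$ times its distance from the endpoints. By Lemma 3.3(2), $F_i(\cdot,v)$ varies by $O(\zeta\epsilon_j)$ on these cells too.

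The maximizer lies in some cell. Thus, at every grid point $x$, the quantity $\max\widehat F_i-\widehat F_i(x)$ is within $O(\zeta\epsilon_j)$ of $\Delta_i(x,v)$. For large $T$, this error plus the variation on one cell is below $\epsilon_j/(2S)$.

If $\Delta_i(x,v)\le\tau_{j,k-1}$, both ends of the cell containing $x$ are therefore retained. This is the first inclusion. Every retained point has gap at most $\tau_{j,k}$, and by Lemma 3.3(1) so does every point of their convex hull. ∎

### C.2 Proof of Proposition 5.2

For Lipschitz $f$ and $\xi$ uniform on $[-1,1]$, integration by parts gives $\mathbb E[\xi f(\xi)]=\frac12\mathbb E[(1-\xi^2)f'(\xi)]$. Let
$$Z=b_i-v_i(\mathbf b)+\frac{\xi_i-\langle\mathbf a_i,\boldsymbol\xi\rangle}{\Lambda},\qquad\omega_{il}=-\frac1{2\Lambda}\mathbb E\big[D_i'(Z)(1-\xi_i^2)(1-\xi_l^2)\big].$$
Applying the identity in $\xi_i$ gives $\mathbb EW_{il}=-\omega_{il}$. Applying it in $\xi_l$ gives $\mathbb EU_{il}=a_{il}\omega_{il}$.

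We now bound $\omega_{il}$ from below. The base price is at distance at least $2/\Lambda$ from $\partial\mathcal P$, so $\mathbf p^*$ is interior. Hence $1/p_i^*$ is a hazard at $z^*=p_i^*-v_i(\mathbf p^*)$. Convexity of $1/D_i$ then gives $-D_i'\ge c$ almost everywhere to the right of $z^*$. Moreover, for large $T$,
$$|b_i-v_i(\mathbf b)-z^*|\le C\sqrt N\,T^{-1/8}<\frac1{4\Lambda}.$$
So $Z>z^*$ on the event $\{\frac14\le\xi_i\le\frac12,\ |\xi_l|\le\frac12,\ \langle\mathbf a_i,\boldsymbol\xi\rangle\le0\}$. By symmetry this event has probability at least $1/32$. Since $D_i'\le0$, we conclude that $\omega_{il}\ge c/\Lambda$.

On $\mathcal E$ we thus have $|W_{il}|\ge c/\Lambda$ for large $T$. As $|a_{il}|\le1/\underline\beta$,
$$|\widehat a_{il}-a_{il}|=\frac{|U_{il}+a_{il}W_{il}|}{|W_{il}|}\lesssim\Lambda\sqrt{\Lambda/n}.$$
Summing over $l$ proves the claim. ∎

## D Proof of Theorem 5.3

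**Step 0: Preliminaries.** Note that $R_1=T\epsilon^\circ$. If $T$ is bounded or $\epsilon^\circ>1/2$, then $R_1,R_2\gtrsim T$ and the theorem is trivial. Assume otherwise, so that $N\le T$.

We always have $\bar\epsilon\ge(N\Lambda^{14}/T)^{1/2}$. The epochs therefore last $O(N\Lambda^{13}\bar\epsilon^{-2})=O(T/\Lambda)$ periods in total. Calibration occurs only if $\epsilon^\circ\le\epsilon_{m_0}$, so it lasts at most $4T\epsilon^\circ\le4T^{3/4}$ periods. Hence the algorithm reaches its last line before period $T$.

At most $2N^2T$ averages are computed. Given the history, each is an average of i.i.d. variables that are $O(1)$-sub-Gaussian after centering. A union bound gives $\mathbb P(\mathcal E^c)\le1/T$ for a suitable constant in the definition of $\mathcal E$. So $\mathcal E^c$ contributes $O(1)$ to the regret and $O(1/T)$ to the squared distance. We work on $\mathcal E$.

Since $\epsilon^\circ\le(N\Lambda^{14}/T)^{2/5}$, for any $K'\ge1$ we have
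$$\Lambda^7NK'\sqrt T\le T\epsilon^\circ\ \Longrightarrow\ N^{3/5}K'\le T^{1/10}\ \Longrightarrow\ N\le T^{1/6},\quad K'\le T^{1/10},\quad\epsilon^\circ\le\epsilon_{m_0}. \tag{6}$$

Steps 1–3 prove, by induction over time, that (2) holds at every level for every seller. Suppose it has held so far.

**Step 1: Base prices and test prices.** Let $\mathbf b^0,\mathbf b^1,\dots$ be the successive base prices of epoch $m$. By (2),
$$\Delta_i(b_i^k,v_i(\mathbf b^{k-1}))\le\tau_{m,k}\le2\epsilon_m. \tag{7}$$
Lemma 3.3 gives $\|\mathbf b^k-\mathbf p^*\|\le L\|\mathbf b^{k-1}-\mathbf p^*\|+C\sqrt{\epsilon_m}$. Iterating,
$$\|\mathbf b^k-\mathbf p^*\|\le L^k\|\mathbf b^0-\mathbf p^*\|+C\sqrt{\epsilon_m}.$$
Since $L^S\le1/T$, epoch $m$ ends within $O(\sqrt{\epsilon_m})$ of $\mathbf p^*$, wherever it started. The next epoch starts from that point. So every base price of epoch $m$ satisfies
$$\|\mathbf b-\mathbf p^*\|\lesssim\sqrt{\epsilon_m}. \tag{8}$$

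Now consider the next level $j\le m$. By (2) at level $j-1$, or trivially if $j=1$, the incoming intervals satisfy the first two hypotheses of Proposition 5.1. By Lemma 3.3 and (8), every vector of test prices satisfies
$$\Delta_i(x_i,v_i(\mathbf b))\lesssim\epsilon_j,\qquad\|\mathbf x-\mathbf p^*\|\lesssim\sqrt{\epsilon_j}. \tag{9}$$

**Step 2: Solo probes.** The probing seller $i$ has mean demand $D_i(x_i-v_i(\mathbf b))$. So $\widehat F_i(x_i)$ has error $O(\sqrt{\Lambda/n_j})=O(\zeta\epsilon_j)$. That seller's gap is $O(\epsilon_j)$ by (9).

We claim that every other seller $l$ has gap $O(\epsilon_j^{\alpha/2})$. This is trivial for $m=1$. For $m>1$, let $\mathbf b^-$ be the preceding base price and $\mathbf p$ the posted vector. By (7), $\Delta_l(b_l,v_l(\mathbf b^-))\le4\epsilon_m$. By (8) and (9), $\|\mathbf p-\mathbf b^-\|\lesssim\sqrt{\epsilon_j}$. Lemma 3.4(1), with $d,\nu\lesssim\sqrt{\epsilon_j}$, proves the claim.

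**Step 3: Joint probes.** Here calibration has succeeded with $n=T\bar\epsilon$. By (1) and (6), $N\le T^{1/6}$ and $\widehat K\le T^{1/10}$. By (8) in epoch $m_0$, Proposition 5.2 applies, and $\mathbf p^*$ is at distance at least $1/\Lambda$ from $\partial\mathcal P$.

Let $\mathbf p=\mathbf b+(\mathbb I-\widehat A)^{-1}(\mathbf x-\mathbf b)$. Since $j>m_0$,
$$\|\mathbf p-\mathbf b\|+\|\mathbf p-\mathbf p^*\|\lesssim\widehat K\sqrt{\epsilon_j}\le T^{-1/40}.$$
For large $T$, then, $\mathbf p$ lies in $\mathcal P$ and is posted without projection. By construction,
$$p_i-v_i(\mathbf p)=x_i-v_i(\mathbf b)+e_i,\qquad\mathbf e=(\widehat A-A)(\mathbf p-\mathbf b).$$
Proposition 5.2, the rule (1) and $n/T\le\epsilon_j$ give
$$\|\mathbf e\|\lesssim\frac{N\widehat K\Lambda^{3/2}}{\sqrt n}\sqrt{\epsilon_j}\le\Lambda^{-11/2}\sqrt{\frac nT}\,\sqrt{\epsilon_j}\le\zeta\epsilon_j.$$
Since $\log D_i$ is Lipschitz, $\widehat F_i(x_i)$ again has error $O(\zeta\epsilon_j)$.

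The shift $w=v_i(\mathbf p)-v_i(\mathbf b)=p_i-x_i-e_i$ is $O(\widehat K\sqrt{\epsilon_j})$. Hence $G_i(v_i(\mathbf p))-w$ is within $O(T^{-1/40})$ of $p_i^*$ and belongs to $\mathcal P_i$. By Lemma 3.4(2) and (9), every seller has gap $O(\widehat K^2\epsilon_j)$ at $\mathbf p$.

For either kind of probe, Proposition 5.1 now gives (2). That statement contains no unspecified constant, so constants do not accumulate and the induction is complete.

**Step 4: The final price.** Let $m$ be the last epoch, so that $\epsilon_m<2\bar\epsilon$. We show that every seller has gap $O(\epsilon_m)$ at $\mathbf b^S$. This is trivial unless $\epsilon_m$ is below a small constant, which we assume.

By (7), $d=|b_i^k-G_i(v_i(\mathbf b^{k-1}))|$ is $O(\sqrt{\epsilon_m})$. We may thus assume that $d\le1/\bar h$ and $(1+d/p_0)L\le L':=(1+L)/2$. For $1\le k<S$, Lemma 3.4(3) provides $x'$ with
$$|x'-b_i^k|\le L'\|\mathbf b^k-\mathbf b^{k-1}\|,\qquad\Delta_i(x',v_i(\mathbf b^k))\le\tau_{m,k}.$$
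By the first inclusion in (2), $x'$ belongs to the final interval of sweep $k+1$. The new price $b_i^{k+1}$ is the point of that interval closest to $b_i^k$. Therefore
$$\|\mathbf b^{k+1}-\mathbf b^k\|\le L'\|\mathbf b^k-\mathbf b^{k-1}\|.$$
It follows that $\|\mathbf b^S-\mathbf b^{S-1}\|\lesssim1/T$. By (7) and Lemma 3.4(1),
$$\Delta_i(b_i^S,v_i(\mathbf b^S))\le2\epsilon_m+O(1/T)\lesssim\bar\epsilon.$$
Also, (8) gives $\|\mathbf p^{(T)}-\mathbf p^*\|^2\lesssim\bar\epsilon$.

**Step 5: Summation.** The final price costs $O(T\bar\epsilon)$ in total. Calibration lasts at most $4T\bar\epsilon$ periods, whether or not it succeeds. The single periods that display base prices or test prices number $O(\Lambda^8)=O(T\bar\epsilon)$.

Level $j$ of one sweep has $O(\Lambda^4)$ probes. By Steps 2 and 3, it costs each seller
$$O\big(N\Lambda^{11}\epsilon_j^{-(4-\alpha)/2}\big)\ \text{ if solo},\qquad O\big(\Lambda^{11}\widehat K^2\epsilon_j^{-1}\big)\ \text{ if joint}.$$

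If no calibration succeeds, then $\bar\epsilon=\epsilon^\circ$ and all probes are solo. Summing the geometric series over levels and epochs, with $S$ sweeps per epoch, gives
$$O\big(N\Lambda^{13}\bar\epsilon^{-(4-\alpha)/2}\big)=O(T\bar\epsilon).$$

If calibration succeeds, then $n=T\bar\epsilon$. Solo probes occur only at levels $j\le m_0$, in $O(\Lambda)$ epochs, and cost $O(N\Lambda^{14}T^{3/8})=O(n)$. Joint probes cost $O(\Lambda^{13}\widehat K^2T/n)$, which is $O(n)$ by (1).

In both cases the regret on $\mathcal E$ is $O(T\bar\epsilon)$. Since $T\bar\epsilon\le R_1$, the theorem holds with $R=R_1$.

**Step 6: Interior equilibria.** It remains to show that $T\bar\epsilon\le4R_2$ on $\mathcal E$. This is clear if $4R_2>R_1$, so assume $4R_2\le R_1$.

By (6) with $K'=K$, epoch $m_0$ is reached. By (8), its last base price is at distance at least $\varrho-O(T^{-1/8})\ge2/\Lambda$ from $\partial\mathcal P$, so calibration runs. Unless it succeeds earlier, it tries some $n\in[2R_2,4R_2]$. For this $n$ and large $T$, Proposition 5.2 and (6) give
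$$K\|\widehat A-A\|\le C\sqrt{NK}\,T^{-1/4}\le\tfrac12.$$
The Neumann series yields $\widehat K\le2K$, so (1) holds. Hence $T\bar\epsilon\le4R_2$. ∎

## E Proof of Theorem 5.5

**The markets.** Let $\kappa=3/K\in[0,1]$ and $\mathcal P_1=\mathcal P_2=[\frac12,\frac32]$. Set
$$a_{12}=2,\qquad a_{21}=\frac{1-\kappa}2,\qquad\beta_i=(1+\|\mathbf a_i\|_2^2)^{-1/2}.$$
Then $\det(\mathbb I-A)=\kappa$, and the condition number is $3/\kappa=K$. Write $\mathbf x=\mathbf p-\mathbf 1$ and $\mathbf w=(\mathbb I-A)\mathbf x$, so that
$$w_1+2w_2=\kappa x_1. \tag{10}$$

Let $[w]$ denote $w$ clipped to $[-1,1]$. For $\delta\in[0,\frac14]$, market $\delta$ has independent standard Gaussian noise and mean demands $\exp(-\int_0^{w_i}h_i)$, where
$$h_1(w)=1+\tfrac18[w]+\tfrac1{16}(\delta-|w|)_+,\qquad h_2(w)=1+\tfrac12\operatorname{sgn}(w)\,|[w]|^{\alpha-1}.$$

Both hazards are positive, bounded and non-decreasing. The links are therefore log-concave and satisfy Assumption 3.1 with absolute constants. They are also $\alpha$-smooth with an absolute constant.

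For $w<w'$,
$$0\le h_1(w')-h_1(w)\le\tfrac3{16}(w'-w)\le\tfrac14h_1(w)h_1(w')(w'-w).$$
So Assumption 3.2, in the form (4), holds with $L_1=1/4$. By log-concavity it holds with $L_2=1$. Thus $L=1/2$.

**The equilibria.** Market $0$ has NE $\mathbf 1$. In market $\delta$, fix the rival's price at $1$. The log-revenue of seller 1 then has slope $-\delta/16$ at $p_1=1$, and its second derivative lies in $[-5,-4/9]$ almost everywhere. Hence $\delta/80\le\|\boldsymbol\Gamma(\mathbf 1)-\mathbf 1\|\le9\delta/64$. For any contraction constant $L\le3/4$, the NE $\mathbf p^*_\delta$ therefore satisfies
$$\delta/160\le\|\mathbf p_\delta^*-\mathbf 1\|\le\delta. \tag{11}$$
In particular, it is at distance at least $1/4$ from $\partial\mathcal P$.

**The cost of information.** Let $\Delta(\mathbf p)=\sum_i\Delta_i(p_i,v_i(\mathbf p))$. In every market, Lemma 3.3 gives
$$\|\mathbf p-\mathbf p^*\|^2\lesssim\|\mathbf p-\boldsymbol\Gamma(\mathbf p)\|^2\lesssim\Delta(\mathbf p). \tag{12}$$

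Consider market $0$. Seller 2 can deviate to $q=p_2-w_2\in\mathcal P_2$, which resets $w_2$ to zero. Since $|w_2|\le1$ and $|q-1|\le\|\mathbf x\|$,
$$\Delta_2(p_2,v_2(\mathbf p))\ge-\log\Big(1+\frac{w_2}q\Big)+w_2+\frac{|w_2|^\alpha}{2\alpha}\ge\frac{|w_2|^\alpha}4-C\|\mathbf x\|^2.$$
With (12), this gives $|w_2|^\alpha\lesssim\Delta(\mathbf p)$. By (10),
$$\min\{|w_1|,\delta\}^2\lesssim\kappa^2x_1^2+\min\{|w_2|,\delta\}^2\le\kappa^2x_1^2+\delta^{2-\alpha}|w_2|^\alpha\lesssim(\kappa^2+\delta^{2-\alpha})\,\Delta(\mathbf p). \tag{13}$$

Markets $0$ and $\delta$ differ only in the mean demand of seller 1, and by $O(\delta\min\{|w_1|,\delta\})$. Let $\mathbb P_0$ and $\mathbb P_\delta$ be the laws of the full history, and let $R^0$ be the largest individual regret in market $0$. The chain rule for relative entropy and (13) give
$$\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_\delta)\lesssim(\kappa^2\delta^2+\delta^{4-\alpha})\,R^0.$$

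**Conclusion.** Suppose $R^0\le MTr_T$, and take $\delta^2=c_1r_T/M$. We have $\kappa^2Tr_T^2\le9$, $Tr_T^{(6-\alpha)/2}\le1$ and $4-\alpha\ge2$. The relative entropy is therefore $O(c_1)$, and it is at most $1/2$ for a small absolute $c_1\le1/16$.

By Pinsker's inequality, the total variation distance is at most $1/2$. So for every $t$, (11) gives
$$\mathbb P_0\big(\|\mathbf p^{(t)}-\mathbf 1\|\ge\tfrac\delta{320}\big)+\mathbb P_\delta\big(\|\mathbf p^{(t)}-\mathbf p_\delta^*\|\ge\tfrac\delta{320}\big)\ge\tfrac12.$$
Taking $t=T$ proves statement 2. For statement 1, either $R^0>Tr_T$, or the display holds with $M=1$. In the second case, sum over $t$ and use (12).

**Boundary equilibria.** Take $\kappa=0$. Add a third seller with constant demand and $\mathcal P_3=[\frac12,1]$, and set $a_{23}=\frac14$, $a_{31}=\frac12$ and $a_{13}=a_{32}=0$. Now $\det(\mathbb I-A)=-\frac14$, so the condition number is an absolute constant. Assumption 3.2 holds with $L_3=0$ and $L=3/4$.

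Seller 3 always best responds with price $1$, and its gap is $-\log p_3\ge|x_3|$. Identity (10) becomes $w_1+2w_2=-x_3/2$. Since $\min\{|x_3|,\delta\}^2\le\delta^{2-\alpha}|x_3|$, the outer inequality of (13) holds with $\kappa=0$. We still have $q\in\mathcal P_2$ and $|w_2|\le1$, so the rest of the argument applies unchanged with $r_T=T^{-2/(6-\alpha)}$. ∎
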